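# SELF-CALIBRATING RANK REWARDS COMPETE WITH THE BEST REVERSIBLE TEMPERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank rewards let a GFlowNet's concentration be specified independently of reward values. We ask whether they also guide search as well as a tuned temperature, and whether extreme ranks can be used without an exponentially large reference set. We work on a finite terminal space with a fixed reversible proposal. The benchmark is the shortest round trip from a fresh reference draw to a target set and back. It is minimized over reversible single-candidate chains that use this proposal and any nondecreasing reweighting of the score with density at most $2^J$. Given a budget parameter $T$, one algorithm learns rank rewards that reach every target set with benchmark at most $T$, in expected time $O(J)$ times its benchmark. No mixing assumption is needed. Calibration takes $\widetilde O(J^4BT)$ oracle calls with $B$-bit scores, and $\widetilde O(J^{9/2}T^{3/2})$ with comparisons alone. The exponent $3/2$ is optimal among comparison methods that freeze their reward during each Metropolis run. Under a uniform reference measure without ties, the same rewards sample the range-calibrated target whenever an associated electrical resistance is at most $T$. At fixed $T$, the cost is polylogarithmic in the concentration parameter.

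## 1 INTRODUCTION

Generative Flow Networks (GFlowNets) are trained to sample objects in proportion to a reward (Bengio et al., 2021). In design problems this reward is a transformation of a score, and the transformation must be chosen for each task. Range-Calibrated GFlowNets (RC-GFN; Anonymous, 2026) use $e^{\lambda(\Phi-1)}$, where the rank coordinate $\Phi$ is estimated from a frozen iid reference. Under a uniform reference measure without ties, $\lambda$ alone then fixes the mass of every top quantile. This specifies a target, but two issues remain when one tries to reach it.

**Issue 1. Discarding score values might make search harder.** A temperature schedule selects a route to the rare candidates as well as a final concentration. A user who knows the landscape can choose among exponentially many schedules and transformations. Invariance alone does not show that a rank reward can keep up with the best of them.

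**Issue 2. Extreme ranks are expensive to estimate.** An iid reference needs about $\lambda$ draws to meet the top $1/\lambda$ of the space. Local moves can go further, but they may never visit some high-scoring regions. The observed ranks can then be wrong by exponential factors. Wrong ranks give wrong weights, which can trap the sampler that was meant to correct them.

We address both issues without estimating the ranks accurately. Ideal rank weights dominate every monotone reweighting, so they preserve every route that such a reweighting opens. Excessive weights preserve these routes too, but may make runs long. A long run identifies a threshold that is too low, and this one-sided feedback is enough for calibration. Our contributions, all for a finite space and a fixed reversible proposal, are as follows.

- We define a rank resistance $\rho$. Up to a factor $4J$, it equals the best round-trip time of a reversible single-candidate chain with a monotone reweighting capped at $2^J$. For a uniform reference on $N$ objects, $J=\lceil\log_2N\rceil$ makes the cap vacuous.
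- We calibrate rewards that serve all target sets with $\rho\le T$ simultaneously. For $B$-bit scores, tuning within the benchmark class therefore saves at most a factor $\widetilde O(J^4B)$, with our calibration cost included.
- Under a uniform reference without ties, we sample the population target of RC-GFN when its resistance is at most $T$. The cost depends on $\lambda$ only through $J\ge\log_2\lambda$ and $T$.
- We prove three limits. A factor $J$ is unavoidable, comparison methods with frozen rewards need about $T^{3/2}$ calls, and no algorithm can compete polynomially with tuned one-way hitting times.

## 2 RELATED WORK

### 2.1 TEMPERATURE CONTROL AND ANNEALING

Woodard et al. (2009) and Ge et al. (2018) analyze simulated tempering under assumptions on the modes of the target. Guo et al. (2025) replace such assumptions by the transport action of an annealing path, and He et al. (2026) develop this approach on discrete spaces. These guarantees concern a supplied path. Ours depends on the least action among all capped monotone paths, none of which has to be supplied. The choice matters, since temperature ladders can be exponentially slow at a first-order transition (Bhatnagar & Randall, 2004). Trebst et al. (2004) tune weights for round-trip time through a diffusion approximation. Wang & Landau (2001) learn flat-histogram weights, and Fort et al. (2015) prove asymptotic convergence for that scheme.

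### 2.2 RANK-BASED SAMPLERS

The closest predecessor is the $1/k$ ensemble of Hesselbo & Stinchcombe (1995), which weights each state by its inverse rank. Its domination of monotone ensembles, restated in Proposition 1, is their idea. Polson & Scott (2015) study the capped version. Mixtures of geometrically shrinking top sets come from nested sampling (Skilling, 2006) and its diffusive variant (Brewer et al., 2011). The new result here is a finite-budget method for learning such weights that competes with tuned chains on arbitrary finite landscapes. We know of no earlier guarantee of this kind.

The threshold search adapts the reweighting argument of Clarkson (1995). The Dirichlet principle is standard, and our averaging over epochs follows the proof of the Nash-Williams inequality (Lyons & Peres, 2016, Chapter 2).

## 3 SELF-CALIBRATING RANK REWARDS

### 3.1 PRELIMINARIES

Let $\mathcal X$ have $N$ elements, and let $R:\mathcal X\to\mathbb R$ be a score, with ties allowed. Let $\mu$ be a positive probability measure, and write $\mu(\psi)=\sum_x\mu(x)\psi(x)$. The proposal $Q$ is a Markov kernel with $\mu(x)Q(x,y)=\mu(y)Q(y,x)$. Single-site mutation under uniform $\mu$ is one example. Another is backtracking and rebuilding an object (Kim et al., 2024), using fixed policies that satisfy detailed balance for $\mu$.

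An *oracle call* draws a candidate and evaluates it. The draw is from $\mu$, or from $Q(x,\cdot)$ for a previously evaluated $x$. No probabilities are revealed. We consider two kinds of score access.

- With *$B$-bit scores*, all scores lie in a known set $\Theta$ of at most $2^B$ reals, where $B\ge1$.
- With *comparisons*, only the order of the evaluated candidates is revealed.

### 3.2 RANK RESISTANCE

Fix an integer $J\ge2$ and define

$$u(x)=\mu\{y:R(y)\ge R(x)\}=1-\Phi(x),\qquad h(x)=\min\{1/u(x),\,2^J\}.$$

A *shaping* is a nondecreasing function $f$ of the score with $0\le f\le 2^J$ and $\mu(f)=1$. Mixtures of shapings are shapings. The cap is automatic when $2^J\ge1/\min_x\mu(x)$.

**Proposition 1.** Every shaping satisfies $f\le h$. Moreover, $\mu(h)\le1+J$.

Monotonicity gives $f(x)u(x)\le\mu(f)=1$. For the second claim, integrate $\mu\{h>t\}\le\min\{1,1/t\}$ over $0<t<2^J$.

For a weight $g\ge0$, put $c_g(x,y)=\mu(x)Q(x,y)\min\{g(x),g(y)\}$ and

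$$\mathcal D_g(\psi)=\tfrac12\sum_{x,y}c_g(x,y)\big(\psi(x)-\psi(y)\big)^2,\qquad \mathcal E_g(\psi)=\mu(\psi^2)+\mathcal D_g(\psi).$$

Thus $\mathcal E_g$ is the energy of a network with conductances $c_g$ and one grounded source, joined to each $x$ with conductance $\mu(x)$. The *rank resistances* of a nonempty set $A$ and a distribution $\nu$ are

$$\rho(A)=\Big(\min_{\psi=1\text{ on }A}\mathcal E_h(\psi)\Big)^{-1},\qquad \rho(\nu)=\max_{\psi\ne0}\frac{\nu(\psi)^2}{\mathcal E_h(\psi)}. \tag{1}$$

A small resistance needs only a good route to the target. Other parts of the space may be disconnected.

### 3.3 SEMANTICS OF ρ

An *equilibrium sampler* is a finite irreducible reversible chain with one empty state $o$. Every other state holds one candidate and arbitrary auxiliary variables. We impose two conditions.

1. For some shaping $f$, the stationary probability of holding $x$ is at most $\mu(x)f(x)$.
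2. From $o$, the next state holds $y$ with probability at most $\mu(y)$. From a state holding $x$, it holds $y\neq x$ with probability at most $Q(x,y)$.

This class contains simulated tempering with restarts, for any ladder of shapings and any level weights. The *round-trip time* to $A$ is the expected number of steps to go from $o$ to a state holding a member of $A$, and then back to $o$. Let $t^*(A)$ be its infimum over the class. The competing sampler may be designed with full knowledge of $R$ and $A$.

**Proposition 2.** $\rho(A)\le t^*(A)\le4J\rho(A)$.

Let $\varpi$ be the stationary law of a sampler, and let $p$ be the probability that an excursion from $o$ meets $A$. By Wald's identity the round-trip time is $1/(\varpi(o)p)$. By the Dirichlet principle, $\varpi(o)p$ is the least Dirichlet energy of a function that is $0$ at $o$ and $1$ on states holding a member of $A$.

Reversibility bounds the stationary flux between $x$ and $y$ by $c_f(x,y)$, and the flux between $o$ and $y$ by $\mu(y)$. A function $\psi$ of the held candidate therefore has energy at most $\mathcal E_f(\psi)\le\mathcal E_h(\psi)$. This proves the lower bound.

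For the upper bound, let $g\ge1$ be nondecreasing in the score. From $o$, draw from $\mu$ with probability $1/2$. From $x$, take a Metropolis step for $g\mu$ with probability $1/2$, and move to $o$ with probability $1/(2g(x))$. Otherwise stay. This chain is reversible with stationary weights $(1,\mu g)$, so its round-trip time is

$$2\big(1+\mu(g)\big)\Big/\min_{\psi=1\text{ on }A}\mathcal E_g(\psi). \tag{2}$$

Taking $g=h$ completes the proof.

Other ways of reaching a distribution also bound its resistance. Under uniform $\mu$, write $p^*_\lambda\propto e^{\lambda\Phi}$ for the population target of RC-GFN.

**Proposition 3.**

(a) Let $(f_t)_{0\le t\le1}$ be a continuously differentiable path of shapings with $f_0=1$. Then $\rho(f_1\mu)\le1+\mathcal A$, where $\mathcal A=\int_0^1\sup_\psi\mu(\dot f_t\psi)^2/\mathcal D_{f_t}(\psi)\,dt$ is its action and $0/0=0$.

(b) Suppose all positive entries of $Q$ are at least $1/\Delta$. Let $Y_0,\dots,Y_\ell$ be any random path whose steps stay put or follow such entries. Suppose the law of $Y_i$ is at most $Cf_i\mu$, for shapings $f_i$ with $f_0=1$. Then the law of $Y_\ell$ has resistance at most $C(1+2\Delta\ell^2)$.

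(c) Assume uniform $\mu$, no ties and $2^J\ge N$. If the Metropolis chain on every top set has spectral gap at least $1/\tau$, then $\rho(p^*_\lambda)\le1+J^2\tau$ for all $\lambda\ge0$.

In each case we show $|\nu(\psi)|\le\sqrt{a\,\mu(\psi^2)}+\sqrt{a'\mathcal D_h(\psi)}$, which gives $\rho(\nu)\le a+a'$ by Cauchy–Schwarz.

For (a), integrate $\mu(\dot f_t\psi)$ and use $\mathcal D_{f_t}\le\mathcal D_h$.

For (b), a given step moves from $x$ to $y\ne x$ with probability at most $C\min\{\mu(x)h(x),\mu(y)h(y)\}\le C\Delta c_h(x,y)$. Each increment of $\psi$ thus has mean square at most $2C\Delta\mathcal D_h(\psi)$.

For (c), reach any top set from $\mathcal X$ through at most $J$ nested top sets, each at least half as large as the previous one. Each step changes the mean of $\psi$ by at most its standard deviation on the larger set, hence by at most $\sqrt{\tau\mathcal D_h(\psi)}$. Finally, $p^*_\lambda$ is a mixture of uniform laws on top sets.

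### 3.4 STAIRCASE REWARDS AND TOURS

Thresholds $\theta_1,\dots,\theta_{J-1}\in\mathbb R\cup\{+\infty\}$, in any order, define a *staircase reward*

$$g=\sum_{j=0}^{J-1}2^j\,\mathbb 1_{S_j},\qquad S_0=\mathcal X,\quad S_j=\{R\ge\theta_j\}.$$

Fix $\kappa\in(0,1]$. A *tour* starts from a draw of $\mu$ and runs in continuous time. At $x$, four independent clocks compete.

- At rate $1$ it *proposes* $y\sim Q(x,\cdot)$, evaluates $y$, and moves there with probability $\min\{1,g(y)/g(x)\}$.
- At rate $1/g(x)$ it *returns* and ends.
- At rate $\kappa$ it is *killed* and ends.
- At rate $r(x)$ it *reports* $x$ and ends. Unless stated otherwise, $r=0$.

Each proposal made from $x$ adds $2^j\mathbb 1_{S_j}(x)/g(x)$ to the *load* of level $j$. The loads sum to the number of proposals.

### 3.5 FINITE-BUDGET GUARANTEE

Let $T\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Put

$$\gamma=\frac{\varepsilon^2}{1300\,T},\qquad L=C_0\log\frac{JBT}{\varepsilon\delta},$$

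where $C_0$ is a large absolute constant and $B=1$ in the comparison model. Algorithm 1 outputs a list of staircases. A *calibrated tour* is a tour whose staircase is drawn uniformly from that list.

**Theorem 4 (Self-calibration).** For every $(\mathcal X,\mu,Q,R)$ as in Section 3.1, Algorithm 1 makes at most

$$O\big(J^4B\,T\,L\,\varepsilon^{-3}\big)\ \text{ calls with $B$-bit scores},\qquad O\big(J^{9/2}\,T^{3/2}L^2\varepsilon^{-4}\big)\ \text{ calls with comparisons}.$$

With probability at least $1-\delta$, its output has all the following properties simultaneously.

(a) A calibrated tour makes at most $1+12J$ calls in expectation.

(b) For every set $A$ with $\rho(A)\le T$, a calibrated tour evaluates a member of $A$ with probability at least $1/(16\rho(A))$.

(c) Let $f\ge0$ be computable on evaluated candidates, and let $\nu\propto f\mu$ have $\rho(\nu)\le T$. Run $\mathrm{Poisson}(1/\gamma)$ calibrated tours. Select $x$ with probability proportional to the time spent at $x$, weighting each tour's time by $f(x)/g(x)$. If all weights vanish, select arbitrarily. The output is within total variation $\varepsilon$ of $\nu$ and costs $O(JT\varepsilon^{-2})$ expected calls.

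(d) Assume uniform $\mu$ and no ties. Let $1\le\lambda\le\min\{N,2^J\}$ and $\rho(p^*_\lambda)\le T$. Then calibrated tours produce a sample within total variation $\varepsilon$ of $p^*_\lambda$ in $O(JT\varepsilon^{-2}\log(1/\varepsilon))$ expected calls.

By Proposition 2, part (b) applies whenever $t^*(A)\le T$, and then finds $A$ in $O(Jt^*(A))$ expected calls. Part (c) includes Gibbs targets and needs no normalizing constant. In part (d), every top set of fraction $q$ receives mass within $\varepsilon$ of $(1-e^{-\lambda q})/(1-e^{-\lambda})$. None of $A$, $f$ and $\lambda$ is an input to calibration.

### 3.6 ALGORITHM

Set $\kappa=\gamma/J$, $\eta=\varepsilon/(24J)$ and $n=\lceil3L/\kappa\rceil$. With $B$-bit scores, set $K=1$ and $P=B+1$. With comparisons, set $K=\lceil\sqrt{J/\gamma}\,\rceil$ and $P=L$. In both cases let $b=\lceil P/\eta\rceil$.

> **Algorithm 1** Calibration. For epochs $k=1,\dots,K$:
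>
> 1. Let $\Theta_k$ consist of $+\infty$ together with $\Theta$ ($B$-bit scores) or all scores evaluated before this epoch (comparisons). At every level $j\ge1$, give each threshold in $\Theta_k$ weight one.
> 2. At every level $j\geq1$, choose the lowest $\theta_j$ such that the thresholds $\le\theta_j$ carry more than a fraction $\eta$ of the level's weight.
> 3. Run a *trial* of $n$ independent tours with this staircase. Interrupt it as soon as the total load of some level exceeds $4n$.
> 4. If level $j$ interrupts, the trial is *heavy*. At that level, set the weights of all thresholds $\le\theta_j$ to zero.
> 5. Otherwise the trial is *light*. Append its staircase to the output. At every level, double the weights of all thresholds $<\theta_j$.
> 6. Repeat steps 2–5 until the epoch has $b$ light trials.
>
> Stop with failure if level $0$ interrupts or an epoch needs more than $3Jb$ trials.

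In the comparison model a threshold is stored as an evaluated candidate, so the procedure is invariant to strictly increasing score transformations. Each trial adds at most one breakpoint to the weights of a level. A numerical grid $\Theta$ therefore need not be enumerated. Appendix A proves Theorem 4.

## 4 HARD LANDSCAPES

Four constructions, proved in Appendix B, answer the following research questions (RQs).

**RQ1. Can rank rewards beat every temperature ladder?**

**Proposition 5.** For $n\ge2$ and $J=n+1$, there is a landscape with $O(n)$-bit scores whose maximizer has rank resistance $O(n)$. Every equilibrium sampler whose shaping mixes normalized weights $e^{\beta R}$, $\beta\ge0$, has round-trip time $\Omega(2^n)$ to it.

**RQ2. Is some overhead necessary?**

**Proposition 6.** For $J\ge8$ and $T\ge J^2$, there is a family of landscapes with scores in $\{0,\dots,J+1\}$ whose maximizers have $t^*=O(T)$. On some member, any given algorithm needs $\Omega(JT)$ calls to evaluate the maximizer with probability $1/2$.

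**RQ3. Is the exponent $3/2$ necessary?**

A *frozen comparison method* evaluates candidates only in successive Metropolis runs. Each run starts from $\mu$ and may be stopped at any time. Its positive nondecreasing reward is fixed when it starts, and depends on a candidate only through comparisons with candidates from earlier runs. The comparison version of Algorithm 1 is such a method.

**Proposition 7.** For all large $T$, there is a landscape with $J=O(\log T)$ and a set with $\rho(A)=O(T)$ such that every frozen comparison method needs $\Omega(T^{3/2}/\log^2T)$ calls to evaluate a member of $A$ with probability $1/2$.

**RQ4. Could the benchmark be a one-way hitting time?**

**Proposition 8.** There is a family of landscapes with $O(n)$-bit scores and $\log(1/\min\mu)=O(n\log n)$ with the following properties. On each member, Metropolis from $\mu$ with some nondecreasing reward finds the maximizer in $O(n^2)$ steps with probability at least $1/3$. On some member, any given algorithm needs $\Omega(2^n)$ calls to do so.

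## 5 DISCUSSION

Calibration need not recover the true ranks. A disconnected region can change them without ever being observed. Theorem 4 asserts only that the learned rewards keep every low-resistance target accessible. The algorithm does not certify that a given target has $\rho\le T$, and the output guarantees say nothing when this fails.

The saving over an iid reference comes from the local proposal and the resistance assumption. The resulting sampler is a Markov chain. Conditional on calibration, its samples are independent and can serve as training data for a GFlowNet, but we do not bound the error of fitting a neural policy. The proposal must also stay fixed.

Population and nonreversible methods lie outside Proposition 2. They are covered, with a polynomial loss, when their ancestral paths satisfy Proposition 3(b). Two gaps remain. The optimal overhead with $B$-bit scores lies between $J$ and $\widetilde O(J^4B)$. Proposition 7 also leaves room for faster comparison methods that restart from stored candidates.

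## 6 CONCLUSION

On a finite space with a fixed reversible proposal and finite-precision scores, one calibration procedure competes with every capped monotone equilibrium sampler. Its overhead is polynomial in the log range of the weights and in the score precision, with no mixing assumption. Under a uniform reference without ties, it also samples every range-calibrated target of small resistance with $1\le\lambda\le\min\{N,2^J\}$, without a reference set of size $\lambda$.

## A THEORY

### A.1 SETUP

The ideal staircase has levels $S_j^*=\{u\le2^{-j}\}$ and reward $g^*=\sum_{j<J}2^j\mathbb 1_{S_j^*}$. Each $S_j^*$ is a top set. If it is nonempty, its mass is the value of $u$ at its lowest score. If $j$ is the last level containing $x$, then $g^*(x)\ge 2^j$ and $h(x)\le2^{j+1}$. Hence

$$\mu(S_j^*)\le2^{-j},\qquad\mu(g^*)\le J,\qquad h\le2g^*. \tag{3}$$

Form $\Theta_{K+1}$ after the last epoch as in step 1. For $k\le K+1$ and $j\ge1$, let $\theta^\circ_{k,j}$ be the lowest $\theta\in\Theta_k$ with $\{R\ge\theta\}\subseteq S_j^*$. Define

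$$W_k=\{x: R(x)\ge\theta^\circ_{k,j}\text{ for every }j\ge1\text{ with }x\in S_j^*\}.$$

These sets increase with $k$. With $B$-bit scores they all equal $\mathcal X$.

Call a light trial of epoch $k$ *good* if $\theta_j\le\theta^\circ_{k,j}$ for all $j\ge1$, and *bad* otherwise. A good trial satisfies

$$W_k\cap S_j^*\subseteq S_j\ \text{ for all }j,\qquad\text{and so}\qquad g\ge g^*\text{ on }W_k. \tag{4}$$

### A.2 ENERGY OF A TOUR

**Lemma A.1 (Tour identities).** Fix $g$, $r$ and $\Gamma\subseteq\mathcal X$. Set $\phi=0$ on $\Gamma$. For $x\notin\Gamma$, let $\phi(x)$ be the probability that a tour at $x$ returns without evaluating a member of $\Gamma$. Then

$$\mu\big((1-\phi)^2\big)+\tfrac12\sum_{x,y\notin\Gamma}c_g(x,y)\big(\phi(x)-\phi(y)\big)^2+\sum_{x\notin\Gamma}\mu(x)g(x)Q(x,\Gamma)\phi(x)^2\le1-\mu(\phi). \tag{5}$$

Write $\phi_g^r$ for $\phi$ when $\Gamma=\varnothing$. The expected time that a tour started from $\mu$ spends at $x$ is $\mu(x)g(x)\phi^r_g(x)$.

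*Proof.* Put $a(x)=\kappa+r(x)+Q(x,\Gamma)$. Conditioning on the first clock and multiplying by $\mu(x)g(x)$ gives, for $x\notin\Gamma$,

$$\sum_{y\notin\Gamma}c_g(x,y)\big(\phi(x)-\phi(y)\big)+\mu(x)g(x)a(x)\phi(x)=\mu(x)\big(1-\phi(x)\big). \tag{6}$$

Multiply by $\phi(x)$, sum over $x$, and add $\mu((1-\phi)^2)$ to both sides. The right side becomes $1-\mu(\phi)$. Dropping the terms containing $\kappa+r$ gives (5).

Now let $\Gamma=\varnothing$, and write the expected time at $x$ as $\mu(x)g(x)v(x)$. The expected number of moves from $x$ to $y$ is $c_g(x,y)v(x)$. Equating expected arrivals at $x$, including the start, with expected departures and endings shows that $v$ solves (6). This linear system is positive definite, so $v=\phi_g^r$. □

In particular, the expected load of level $j$ in one tour with $r=0$ is

$$\ell_j=2^j\mu(\phi_g^0\mathbb 1_{S_j})\le2^j\mu(S_j).$$

Adding a report clock only truncates a tour, so $\phi^r_g\le\phi^0_g$.

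### A.3 RELIABILITY OF THE TRIALS

A trial makes at most $n+4Jn+1\le6Jn$ calls, and there are at most $3JbK$ trials. This gives the call bounds of Theorem 4. For large $C_0$ it also gives $\log|\Theta_k|\le P$ and $6J^2bKe^{-L}\le\delta$.

**Lemma A.2 (Trial outcomes).** With probability at least $1-\delta$, the following hold for every trial.

(i) If level $j$ interrupts it, then $\mu(S_j)>2^{-j}$.

(ii) If it is light, then $\ell_j\le12$ for all $j$.

(iii) If it is light and belongs to epoch $k$, a fresh tour with its staircase evaluates a candidate outside $W_{k+1}$ with probability at most $\gamma$.

*Proof.* Condition on the history before a trial, and imagine all $n$ tours run to completion. In one tour, the load of level $j$ is $Y=\sum_{i=1}^Ha_i$. Here $H$ counts proposals, and $a_i\in[0,1]$ is known at the $i$th proposal.

Given the tour up to that proposal, the kill clock ensures $\Pr(H-i\ge t)\le(1+\kappa)^{-t}$. Let $s=\log(1+\kappa/4)\ge\kappa/5$. The conditional mean of $e^{s(H-i+1)}$ is then at most $\frac43e^s\le2$. By Jensen's inequality, that of $e^{-s(H-i+1)}$ is at least $1/2$. Telescoping over the tail sums of $Y$ gives

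$$e^{sY}-1\le s\sum_{i}a_ie^{s(H-i+1)},\qquad1-e^{-sY}\ge s\sum_ia_ie^{-s(H-i+1)}.$$

Therefore $\mathbb Ee^{sY}\le e^{2s\ell_j}$ and $\mathbb Ee^{-sY}\le e^{-s\ell_j/2}$.

Apply Markov's inequality to the total load of the $n$ tours. If $\ell_j\le1$, it exceeds $4n$ with probability at most $e^{-2sn}\le e^{-L}$. If $\ell_j>12$, it is at most $4n$ with probability at most $e^{-L}$. Outside these events, (i) and (ii) hold.

Part (iii) needs proof only for comparisons. Split $\mathcal X$ into at most $J$ bands according to the value of $g^*$. A candidate $x$ belongs to $W_{k+1}$ if the trial evaluates some $y$ in the same band with $R(y)\le R(x)$.

Fix a band. Let $\xi$ be the lowest score that a tour evaluates in it, with $\xi=+\infty$ if there is none. Let $z$ be the least value with $\Pr(\xi\le z)>\kappa$. Except with probability $(1-\kappa)^n\le e^{-L}$, one of the $n$ tours has $\xi\le z$. A fresh tour then goes strictly below the trial's minimum with probability at most $\Pr(\xi<z)\le\kappa$. Summing over the bands gives $J\kappa=\gamma$.

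Each trial thus fails with conditional probability at most $2Je^{-L}$. A union bound finishes the proof. □

The rest of the appendix assumes the event of Lemma A.2.

### A.4 THRESHOLD SEARCH

**Lemma A.3 (Most light trials are good).** Algorithm 1 does not fail, and each epoch has at most $\varepsilon b/8$ bad trials.

*Proof.* By Lemma A.2(i), level $0$ never interrupts. If level $j\ge1$ interrupts in epoch $k$, then (3) gives $S_j\not\subseteq S_j^*$. Hence $\theta_j<\theta^\circ_{k,j}$, and the weight of $\theta^\circ_{k,j}$ is never set to zero.

Let $\Pi$ be the product, over $j\geq 1$, of the fraction of the weight of level $j$ carried by $\theta^\circ_{k,j}$. Initially $\Pi\ge e^{-JP}$, and always $\Pi\le1$.

A heavy trial removes more than a fraction $\eta$ of one level's weight, so it multiplies $\Pi$ by at least $e^\eta$. A light trial multiplies each level's total weight by at most $1+\eta$, so it multiplies $\Pi$ by at least $e^{-J\eta}$. A bad trial also doubles the weight of some $\theta^\circ_{k,j}$. Throughout the epoch, therefore,

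$$\eta\cdot\#\text{heavy}+\log2\cdot\#\text{bad}\le JP+J\eta b\le2J\eta b.$$

There are at most $2Jb$ heavy trials and at most $3J\eta b=\varepsilon b/8$ bad ones. □

### A.5 COMPARISON WITH THE IDEAL NETWORK

Write $\mathbb E_{\rm list}$ for the average over the output list. Write $\mathbb E_{\rm good}$ for the average over a uniform epoch and a uniform good trial in it. By Lemma A.3, $\mathbb E_{\rm list}\ge(1-\varepsilon/8)\mathbb E_{\rm good}$ on nonnegative quantities.

**Lemma A.4 (Small energy).** Fix any $A\subseteq\mathcal X$ and any report rates, which may depend on the staircase. Let $p$ be the probability that a calibrated tour makes a report or evaluates a member of $A$. There is a function $\psi:\mathcal X\to[0,1]$, equal to $1$ on $A$, such that

$$\mathcal E_h(\psi)\le68\gamma+8p, \tag{7}$$

$$\mathbb E_{\rm list}\big[\mathbb 1_{S_j}(x)\phi_g^r(x)\big]\ge(1-\varepsilon/8)\big(1-\psi(x)\big)\quad\text{for all }j\text{ and }x\in S_j^*. \tag{8}$$

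*Proof.* For a good trial in epoch $k$, take $\phi$ from Lemma A.1 with $\Gamma=A\cup(\mathcal X\setminus W_{k+1})$. Put

$$\chi=\phi\,\mathbb 1_{W_k},\qquad\psi=1-\mathbb E_{\rm good}\chi.$$

Then $\psi=1$ on $A$. By (4), $\chi\le\mathbb 1_{S_j}\phi^r_g$ on $S_j^*$, which proves (8).

Let $p_g$ be the analogue of $p$ for this trial's staircase. The quantity $1-\mu(\phi)$ is the probability that the tour is killed, reports, or evaluates a member of $\Gamma$. It is killed with probability at most $\kappa\sum_j\ell_j\le12\gamma$. With Lemma A.2(iii), this gives

$$1-\mu(\phi)\le13\gamma+p_g.$$

Consider the network of $g^*$, including its source edges. By (3), its total conductance is at most $1+J/2\le J$. Orient its edges, let $\|\cdot\|$ be the conductance-weighted $\ell^2$ norm, and set $\chi=1$ at the source. Then $\mathcal E_{g^*}(\psi)=\|\mathbb E_{\rm good}\nabla\chi\|^2$. Let $F_k$ be the set of edges with an endpoint in $W_{k+1}\setminus W_k$.

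First take an edge outside $F_k$. At its endpoints in $\mathcal X$ we have $\chi=\phi$. Any such endpoint outside $\Gamma$ lies in $W_k$, where $g^*\le g$. The contributions are bounded as follows.

- Source edges are covered by the first term of (5).
- Edges with both ends outside $\Gamma$ have $c_{g^*}\le c_g$, and are covered by the second term.
- Edges from $x\notin\Gamma$ to $y\in\Gamma$ have $c_{g^*}(x,y)\le\mu(x)g(x)Q(x,y)$, and are covered by the third term.
- Edges within $\Gamma$ contribute nothing.

Thus $\|\mathbb 1_{F_k^c}\nabla\chi\|^2\le13\gamma+p_g$. By convexity,

$$\big\|\mathbb E_{\rm good}\mathbb 1_{F_k^c}\nabla\chi\big\|^2\le13\gamma+2p.$$

With $B$-bit scores, $F_k$ is empty. With comparisons, the sets $W_{k+1}\setminus W_k$ are disjoint, so each edge belongs to at most two of the sets $F_k$. Since $|\nabla\chi|\le1$,

$$\big\|\mathbb E_{\rm good}\mathbb 1_{F_k}\nabla\chi\big\|^2\le J(2/K)^2\le4\gamma.$$

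Hence $\mathcal E_{g^*}(\psi)\le2(13\gamma+2p)+8\gamma$. Now $h\le2g^*$ gives (7). □

### A.6 PROOF OF THEOREM 4

**Part (a).** The expected number of proposals is $\sum_j\ell_j\le12J$. The start costs one more call.

**Part (b).** Apply Lemma A.4 with $r=0$. By (1), $1/\rho(A)\le68\gamma+8p$. Since $68\gamma\le1/(2T)\le1/(2\rho(A))$, we get $p\ge1/(16\rho(A))$.

For the other parts take $A=\varnothing$. If the report probability is at most $\gamma$ and $\rho(\nu)\le T$, then (1) and (7) give

$$\nu(\psi)\le\sqrt{76\gamma T}\le\varepsilon/4. \tag{9}$$

**Part (c).** The procedure is unchanged by rescaling $f$, so assume $\mu(f)=1$. For one tour, let $Y_x$ be its weighted time at $x$, and let $Y=\sum_xY_x$. Lemma A.1 gives $\mathbb EY\le1$.

Let $Z$ be the total weight of an independent batch, so that $\mathbb EZ\le1/\gamma$. Singling out one tour of a Poisson batch leaves an independent batch with the same law. With Jensen's inequality, this gives

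$$\Pr(\text{output}=x)\ge\frac1\gamma\,\mathbb E\frac{Y_x}{Y+Z}\ge\mathbb E\frac{Y_x}{1+\gamma Y}\ge\mathbb E\big[Y_xe^{-\gamma Y}\big].$$

For the analysis only, introduce the report rate $r=\gamma f/g$. By Lemma A.1 its report probability is at most $\gamma$. Given the tour, $e^{-\gamma Y}$ is the probability that this clock never rings.

Fix the staircase, and split the tour at a time when it is at $x$. The expected time at $x$ before a report is $\mu(x)g(x)\phi_g^r(x)$. The probability of no later report is at least $\phi_g^r(x)$. Hence

$$\Pr(\text{output}=x)\ge\nu(x)\,\mathbb E_{\rm list}\big[\phi^r_g(x)^2\big]\ge\nu(x)\big(2\,\mathbb E_{\rm list}\phi^r_g(x)-1\big).$$

The last expression is at most $\nu(x)$. By (8) with $j=0$ and (9), its sum over $x$ is at least $1-3\varepsilon/4$. This bounds the total variation. The cost follows from (a).

**Part (d).** Put $s=1+\log(4/\varepsilon)$ and $m=24s/\gamma$. Let $j\ge0$ be the largest integer with $2^j\le\max\{1,\lambda/s\}$. Then $j<J$ and $2^{-j}<2s/\lambda$.

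Run $\mathrm{Poisson}(m)$ calibrated tours with report rate $r=\lambda\mathbb 1_{S_j}/(mg)$. Output the highest-scoring report, and repeat the batch if there is none.

By Lemma A.1, a tour reports with probability at most $12\lambda2^{-j}/m\le\gamma$. Thus (9) holds for $\nu=p^*_\lambda$. The numbers of reports at different candidates are independent Poisson variables with means $\lambda a(x)/N$, where

$$a(x)=\mathbb E_{\rm list}\big[\mathbb 1_{S_j}(x)\phi_g^r(x)\big]\in[0,1].$$

If $j\ge1$, then $S_j^*$ has fraction $q\ge s/\lambda-1/N$. Since $\lambda\le N$,

$$p_\lambda^*(S_j^*)\ge1-e^{-\lambda q}\ge1-e^{1-s}=1-\varepsilon/4.$$

If $j=0$, this mass is $1$. Together with (8) and (9), we obtain $p^*_\lambda(a)\ge1-\varepsilon$.

Let $x$ be the $i$th best candidate. By concavity, $1-e^{-at}\ge a(1-e^{-t})$ for $a\in[0,1]$. The probability that $x$ is the best report in a batch is therefore at least

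$$a(x)\big(1-e^{-\lambda/N}\big)e^{-\lambda(i-1)/N}=a(x)\,p^*_\lambda(x)\big(1-e^{-\lambda}\big).$$

A batch contains a report with probability at most $1-e^{-\lambda}$. The output law thus dominates $a\,p^*_\lambda$, and is within $\varepsilon$ of $p_\lambda^*$. A batch succeeds with probability at least $(1-\varepsilon)(1-e^{-1})$, so the expected cost is $O(Jm)$. □

## B CONSTRUCTION OF THE HARD LANDSCAPES

Each landscape is a graph of degree at most three with positive vertex masses $m$. We take $\mu\propto m$ and $Q(x,y)=\frac14\min\{1,m(y)/m(x)\}$ for neighbors, with the remaining probability on staying. An effective resistance is at most the sum of the edge resistances along any path from the source. When $h=1/u$, the edge $xy$ has resistance

$$4\max\{u(x),u(y)\}\big/\min\{\mu(x),\mu(y)\}. \tag{10}$$

### B.1 PROOF OF PROPOSITION 5

Take a path $s_0,\dots,s_n$ with $m(s_i)=2^{-i}$. Set $R(s_i)=i/4^n$ for $i<n$, and $R(s_n)=1$. The source edge at $s_0$ and all path edges have resistance $O(1)$, so $\rho(\{s_n\})=O(n)$.

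At inverse temperature $\beta$, the probability of $s_{n-1}$ is at most $\min\{2^{1-n}e^{\beta n/4^n},\,2e^{-\beta/2}\}$. The first term is $O(2^{-n})$ for $\beta\le2n$, and the second is $O(2^{-n})$ otherwise. Every mixture $f$ therefore has $\mathcal E_f(\mathbb 1_{s_n})=O(2^{-n})$. The proof of Proposition 2 turns this into the claimed bound. □

### B.2 PROOF OF PROPOSITION 6

Take a path $s_0,\dots,s_J$ with $m(s_i)=2^{-i}$ and $R(s_i)=i$. For a hidden integer $k\in[J/2,J-2]$, attach to $s_k$ a vertex $z$ of mass $2^{-k}/T$ and score $J+1$.

Set $g(s_i)=2^i$ for $i<k$, and $g=J2^k$ elsewhere. Then $J/3\le\mu(g)\le4J$, so $g/\mu(g)$ is a shaping. In the network of $g$, the route to $s_k$ has resistance $O(J)$ and the last edge has resistance $O(T/J)$. By (2), $t^*(\{z\})=O(J^2+T)=O(T)$.

Couple any algorithm with its run on the path without $z$, so that the two agree until $z$ is drawn. A draw from $\mu$ gives $z$ with probability at most $2^{-J/2}/T$. A proposal from $s_k$ gives it with probability $1/(4T)$. The run without $z$ does not depend on $k$. Averaging over $k$ shows that $q$ calls succeed with probability $O(q/(JT))$. □

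### B.3 PROOF OF PROPOSITION 7

Let $M=\lceil\sqrt T\rceil$ and $d=\lceil5\log_2M\rceil$. Take a path $s_0,\dots,s_d,v_0,v_1,\dots,v_M$, and attach a trap $z_k$ to each $v_k$ with $k\geq1$. The masses are

$$m(s_i)=2^{d-i}M^3,\qquad m(v_0)=M,\qquad m(v_k)=1,\quad m(z_k)=M^2\quad(k\ge1).$$

Order the scores as

$$s_0<\dots<s_d<z_1<\dots<z_M<v_M<\dots<v_0.$$

Let $A=\{v_M\}$ and $J=\lceil\log_2(1/\min\mu)\rceil=O(\log M)$. By (10), the edges $s_is_{i+1}$ have resistance $O(1)$, the edge $s_dv_0$ has resistance $O(M^2)$, and the edges $v_kv_{k+1}$ have resistance $O(M)$. Hence $\rho(A)=O(M^2)$.

Give $v_k$ and $z_k$ index $k$, and give every $s_i$ index $0$. The *record* is the largest index visited so far in any run. Put $w=\lfloor M^2/(50\log M)\rfloor$. During the first $M^3$ calls, the following three statements hold with probability $1-O(1/M)$.

First, every run starts at some $s_i$, because the other vertices have total probability $O(M^{-5})$.

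Second, no run goes from index $0$ to index at least $M/2$ within $w$ steps. Indeed, scores decrease along the $v_k$. Under any nondecreasing reward, the index is therefore a supermartingale while it is positive, with increments bounded by one. Azuma's maximal inequality bounds each attempt by $M^{-4}$, and we take a union bound over starting times.

Third, no run raises the record by more than $30\log M+3$ within $w$ steps. Let $k_0$ be the record when the run starts. For $k\ge k_0+2$, the candidates $v_k$ and $z_k$ compare identically with everything evaluated in earlier runs, so they have the same reward. On first reaching $v_k$, the run moves next to $z_k$ with probability $1/4$. It then stays there for $w$ steps with probability at least $3/4$, unless it is stopped. Each such record thus blocks progress for $w$ steps with conditional probability at least $3/16$. Since $(13/16)^{30\log M}\le M^{-6}$, another union bound applies.

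Divide the calls into blocks of length $w$. In a block, only the run already in progress at its start can reach index $M/2$. Once past $M/2$, the record therefore rises by $O(\log M)$ per block. Evaluating $v_M$ requires record $M-1$, and hence $\Omega(wM/\log M)=\Omega(T^{3/2}/\log^2T)$ calls. □

### B.4 PROOF OF PROPOSITION 8

Take the complete binary tree of depth $n\ge2$. A left child has $1/4$ of its parent's mass, and a right child has $1/(20n)$ of it. The root then has probability at least $0.7$. Score the vertices in preorder, with each vertex before its left subtree and then its right subtree. Finally, raise the score of one hidden leaf $z$ to $2^{n+1}$.

The choice of $z$ affects neither $\mu$, nor $Q$, nor any other score. Any $q$ calls therefore find a uniformly random $z$ with probability at most $q/2^n$.

For the tuned chain, let $i(x)$ count the vertices on the root-to-$z$ path with score at most $R(x)$. Use the nondecreasing reward $g(x)=(400n^2)^{i(x)}$. Suppose the chain is at a vertex $v\neq z$ of this path. It moves to the parent with probability at most $1/(1600n^2)$, to the left child with probability $1/16$, and to the right child with probability $1/(80n)$.

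If the path turns left, the first move follows it with probability at least $1-1/(4n)$, after $O(1)$ expected steps.

If the path turns right, the reward is constant on $v$ and its left subtree. This set has mass at most $2m(v)$, so the mean return time to $v$ within it is at most two. The chain leaves the set after $O(n)$ expected steps, and does so through the right child with probability at least $1-1/(4n)$.

Thus the chain starts at the root and follows the whole path with probability at least $0.7\cdot3/4>1/2$. The expected time until it succeeds or first deviates is $O(n^2)$. Markov's inequality completes the proof. □
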